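# THE PRICE OF ACCELERATING GRADIENT-BLOCKED JOINT TRAINING OF LINEAR PROXIMAL BRIDGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Neural-PCI trains its $T$ outcome bridges simultaneously, with gradients blocked between stages, in order to avoid errors exponential in $T$. We determine how far such training can be accelerated before the exponential returns. We study linear heads on frozen features, unbiased gradients from fresh minibatches, and linear optimizers with one deterministic schedule shared by all heads. The stages have ill-posedness at most $\tau$, and the exact recursion amplifies no error. In this setting, about $T\tau^2$ training rounds and polynomially many trajectories suffice. Reducing the rounds to order $T\tau^\rho$, with $1<\rho<2$, costs a factor
$$\gamma(\rho)=1/\sin(\pi/\rho)$$
per stage. On an explicit proximal model, every such optimizer that halves its bias in fewer than $T\tau^\rho/(120\gamma)$ rounds has, at some round, bridge error at least $\gamma^T/(10\sqrt n)$, where $n$ is the number of trajectories used. For time-invariant optimizers the bound holds at the last round. A fractional momentum method shows that the base is sharp as $T$ and then $\tau$ grow. Sequential training escapes the bound: it needs only $T\tau$ rounds, up to logarithms, and polynomially many trajectories.

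## 1 INTRODUCTION

Proximal causal inference identifies the effect of a treatment sequence through a chain of $T$ bridge equations (Ying et al., 2023). Each equation is an inverse problem whose right-hand side is the solution of the next one. Whether long horizons are feasible therefore depends on how errors travel along the chain.

There are two ways to fit the chain. Sequential estimation finishes one stage and freezes it before starting the next. Joint estimation fits all stages together. For two stages, Meza & Singh (2025) give a condition under which joint estimation has the better rate guarantee. For general $T$, Neural-PCI (Anonymous, 2026) argues that sequential error grows like $\kappa^{T-1}$, where $\kappa$ is the amplification factor of one exact inversion, while a joint Maximum Moment Restriction (MMR) objective gives polynomial growth.

That analysis concerns an exact minimizer. The implemented method is iterative: in every round, each head steps toward the current output of the next head, which is treated as a constant. Every head but the last thus tracks a moving, noisy target. We ask whether a polynomial guarantee can be extended to this training procedure, and in how few rounds.

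For linear heads and linear optimizers, the answer is a sharp trade-off. On one stage, momentum reduces the number of rounds from $\tau^2$ to $\tau$. On a jointly trained chain, keeping any fixed power of this speed-up costs error exponential in $T$, even when $\kappa=1$.

**Contributions.** All results concern outcome bridges with linear heads, $\kappa\le1$, and unbiased gradients from fresh minibatches.

- (i) We prove a lower bound on the largest error during training for every linear optimizer whose schedule is shared by the heads. The schedule may vary with time, use unlimited memory, and depend on the data-generating law. For time-invariant optimizers the bound applies to the final estimate.
- (ii) We give a time-invariant optimizer that attains the same exponential base.
- (iii) We show that, at equal round budgets, sequential training can need exponentially fewer trajectories than every time-invariant joint linear optimizer.

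Section 2 sets up the problem, Section 3 presents the optimizer, Section 4 states the guarantees, Section 5 compares training regimes, and Section 6 concludes.

## 2 PROXIMAL BRIDGES AND THE TRAINING BARRIER

A trajectory contains treatments $A_t$, proxies $Z_t,W_t$ and covariates $X_t$ for $t=0,\dots,T-1$, and an outcome $Y$. Bars denote histories, and $V_t=(\bar A_t,\bar Z_t,\bar X_t)$.

### 2.1 Linear Heads and Blocked Gradients

Let $\phi_t$ be a fixed feature vector of $(\bar W_t,\bar A_t,\bar X_t)$, and let $\phi_t^a$ be its value under the target treatments. Head $t$ has coefficient vector $b_t$. With $\phi_T^a=Y$ and $b_T=1$, the outcome bridge equations are
$$\mathbb E[R_t\mid V_t]=0,\qquad R_t=\phi_t^\top b_t-(\phi^a_{t+1})^\top b_{t+1}.$$
For a kernel $\mathcal K_t$, the MMR risk is $\mathbb E[R_t\,\mathcal K_t(V_t,V_t')\,R_t']$, where primes denote an independent trajectory (Mastouri et al., 2021; Kompa et al., 2022). Gradient blocking differentiates this risk in $b_t$ only. Half of that gradient is
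$$g_t=G_t(b_t-\Lambda_tb_{t+1}),\tag{1}$$
where
$$G_t=\mathbb E[\phi_t\,\mathcal K_t(V_t,V_t')\,\phi_t'^{\top}],\qquad \Lambda_t=G_t^{-1}\,\mathbb E[\phi_t\,\mathcal K_t(V_t,V_t')\,(\phi^{a\prime}_{t+1})^{\top}].$$
Define $b_T^*=1$ and $b_t^*=\Lambda_tb^*_{t+1}$. Under correct specification these are the true bridge coefficients.

For $\tau,v\ge1$, the class $\mathcal P(T,\tau,v)$ consists of all laws, features and kernels satisfying the following conditions at every stage.

**Condition 1 (Ill-posedness).** $\mathbb E[\phi_t\phi_t^\top]=I$ and $\tau^{-2}I\preceq G_t\preceq I$.

**Condition 2 (No amplification).** $\|\Lambda_t\|_2\le1$.

**Condition 3 (Bounded noise).** $\dim\phi_t\le d$, $|\mathcal K_t|\le M_{\mathcal K}$, and $\mathbb E[\phi^a_{t+1}(\phi^a_{t+1})^\top]\preceq M_\phi^2I$, for constants with $M_\phi\ge1$ and $2M_{\mathcal K}M_\phi\sqrt d\le v$.

By Condition 1, $\|b_t-b_t^*\|$ is the $L^2$ error of the bridge, and $\tau$ converts kernel discrepancy into $L^2$ error. Condition 2 says that $\kappa\le 1$.

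### 2.2 Joint Linear Optimizers

Each of $N$ rounds draws $m\ge2$ fresh trajectories, so $n=mN$. The minibatch gradient is the unbiased estimate of Eq. (1),
$$\hat g_t=\frac1{m(m-1)}\sum_{i\ne j}\phi_{t,i}\,\mathcal K_t(V_{t,i},V_{t,j})\,R_{t,j}.\tag{2}$$
Write $\hat g_t^{(l)}$ for its value at the iterates of round $l$. A **joint linear optimizer** starts at zero and sets
$$b_t^{(k)}=-\sum_{l<k}c_{kl}\,\hat g_t^{(l)},\qquad 0\le k\le N,\quad 0\le t<T.\tag{3}$$
The real coefficients $c_{kl}$ are deterministic and common to all heads. This covers SGD, heavy-ball momentum and the query points of Nesterov's method, with any preset schedules and restarts. The optimizer is **time-invariant** if $c_{kl}$ depends only on $k-l$.

On a fixed dataset the equations $\hat g_t=0$ are triangular. If their diagonal blocks are invertible, their only solution is the sequential estimator. So for linear heads, blocked joint training and sequential training differ only in the path they take. On the joint path, a fluctuation in the last head passes through all the other heads, and each of them can magnify it.

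## 3 FRACTIONAL MOMENTUM

Fix $\rho\in(1,2]$ and put
$$\gamma=\frac1{\sin(\pi/\rho)},\qquad \nu=\frac2\rho-1,\qquad \beta=1-\tau^{-\rho}.$$
Define weights $a_l$ by $\sum_{l\ge0}a_lw^l=(1-\beta w)^{-\nu}$. With $\hat g_t^{(-1)}=0$, every head uses the update
$$b_t^{(k+1)}=b_t^{(k)}-\frac18\sum_{l=0}^ka_l\Big(2\hat g_t^{(k-l)}-\hat g_t^{(k-l-1)}\Big).\tag{4}$$
This is a time-invariant joint linear optimizer. The weights interpolate between no momentum ($\nu=0$) and heavy-ball momentum ($\nu=1$).

The design combines known ideas. The fractional power follows the ideal feedback loop of Bode (1945) and the corner algorithms of Yarotsky (2025). The gradient extrapolation is that of Popov (1980). Here it offsets the one-round delay, so that the gain of each head is at most $\gamma$.

## 4 THEORETICAL GUARANTEES

Formal statements and proofs are in Appendices A–D.

**Notation.** We measure a run by
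$$\mathrm{bias}_k=\max_t\|\mathbb Eb_t^{(k)}-b_t^*\|,\qquad \mathrm{err}_k=\max_t\big(\mathbb E\|b_t^{(k)}-b_t^*\|^2\big)^{1/2},\qquad \mathrm{peak}=\max_{k\le N}\mathrm{err}_k .$$
We have $\mathrm{bias}_k\le\mathrm{err}_k$, and both are at most one at initialization.

**Finding 1: Accelerated joint training has exponential error.** There is a proximal model with $\kappa=1$ on which every joint linear optimizer satisfies
$$N<\frac{T\tau^\rho}{120\gamma}\ \text{ and }\ \mathrm{bias}_N\le\frac12\quad\Longrightarrow\quad \mathrm{peak}\ge\frac{\gamma^T}{10\sqrt n}.$$
For time-invariant optimizers, $\mathrm{peak}$ can be replaced by $\mathrm{err}_N$ (Theorem B.1). Hence a run of this length that halves its bias and keeps its iterates bounded needs $n$ of order at least $\gamma^{2T}$.

A time-varying schedule has no frequency response, so the proof works with the matrix that maps one head's training path to that of the preceding head. Small errors bound its first $T$ powers, and hence all its powers. This bounds a polynomial of degree at most $N$ on a lens in the complex plane. The angle of the lens then limits how fast the outcome signal can reach head $0$.

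**Finding 2: The base $\gamma$ is attained.** On all of $\mathcal P(T,\tau,v)$, Eq. (4) with $N=O_\rho(\tau^\rho(T+\log(2\tau/\varepsilon)))$ rounds and a batch size above a polynomial threshold gives
$$\mathrm{err}_N\le\varepsilon+8\gamma T\tau^2vN\,\frac{\gamma^T}{\sqrt n}$$
(Theorem C.1). With a budget of $T\tau^\rho$ rounds, the sample complexity of time-invariant joint training is therefore $(\gamma+o(1))^{2T}$, as $T\to\infty$ and then $\tau\to\infty$ (Corollary C.3).

**Finding 3: Sequential training accelerates at polynomial cost.** On the same class, training one head at a time reaches error $\varepsilon$ in $O(T\tau\log\tau\,\log(T\tau/\varepsilon))$ rounds, for $\tau\ge3$. It uses polynomially many trajectories (Theorem D.1).

## 5 COMPARISON OF TRAINING REGIMES

Table 1 evaluates the trade-off at several budgets.

*Table 1: Growth with the horizon, omitting polynomial factors in the last two columns. The joint rows refer to time-invariant optimizers, in the limit of Corollary C.3.*

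| Training | Rounds | Noise amplification | Trajectories |
|---|---|---|---|
| Joint | order $T\tau^2$ | $1$ | polynomial |
| Joint | $T\tau^{3/2}$ | $(2/\sqrt3)^T$ | $(4/3)^T$ |
| Joint | $T\tau^{4/3}$ | $2^{T/2}$ | $2^T$ |
| Joint | $T\tau^{6/5}$ | $2^T$ | $4^T$ |
| Sequential | $T\tau$, up to logarithms | $1$ | polynomial |

**A separation on one model.** Take $\tau=T$ and $\rho=3/2$. Sequential training reaches error $1/4$ with $O(T^2\log^2T)$ rounds and polynomially many trajectories. On the same model, a time-invariant joint optimizer that reaches error $1/4$ in fewer than $T^{5/2}/140$ rounds needs $n\ge0.16\,(4/3)^T$. This holds although a joint round updates $T$ heads and a sequential round updates only one.

**Small speed-ups.** Let $\rho=2-x$ with $0<x\le1/2$. Then $\gamma=\sec(\pi/\rho-\pi/2)$, the angle is at least $\pi x/4$, and $\log\sec y\ge y^2/2$. Hence $e^{x^2/4}\le\gamma\le2/\sqrt3$. Halving the bias in fewer than $T\tau^{2-x}/140$ rounds thus forces $\mathrm{peak}\ge e^{x^2T/4}/(10\sqrt n)$ in the worst case.

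## 6 CONCLUSION

For linear heads with $\kappa\le1$, blocked joint training does admit polynomial error bounds, at a cost of about $T\tau^2$ rounds. No shared linear schedule can lower the exponent of $\tau$ while keeping both the error during training and the sample size polynomial in $T$. The price of exponent $\rho$ is $1/\sin(\pi/\rho)$ per stage. Freezing the targets, as sequential training does, removes this price.

---

Appendix A constructs the hard model. Appendices B, C and D prove Findings 1, 2 and 3. Appendix E discusses related work and Appendix F the limitations. Throughout, $\mu=\tau^{-2}$, and $\xi_t^{(k)}$ denotes $\hat g_t^{(k)}$ minus its conditional mean, Eq. (1).

## A THE HARD PROXIMAL MODEL

Fix $T\ge1$, $\tau\ge1$ and $\rho\in(1,2]$, and put $\delta=1/(2\gamma T)$. Let $\mathcal L=\{\lambda_1,\dots,\lambda_d\}$ consist of $\lambda_1=\mu$ and all powers $(1-\delta)^i>\mu$ with $i\ge0$. Then $d\le2+4\gamma T\log\tau$, and
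$$\text{for every }\lambda\in[\mu,1]\text{ there is }\lambda'\in\mathcal L\text{ with }(1-\delta)\lambda'\le\lambda\le\lambda'.\tag{5}$$

The confounder $U$ is uniform on $\{\pm1\}^d$ and constant over time. There are no covariates $X_t$. Given $U$, the variables $W_{t,i},Z_{t,i},Y\in\{\pm1\}$ and $A_t\in\{0,1\}$ are mutually independent, with
$$\mathbb E[W_{t,i}\mid U]=\frac{U_i}2,\qquad \mathbb E[Z_{t,i}\mid U]=\sqrt{\lambda_i}\,U_i,\qquad \mathbb E[Y\mid U]=\frac{U_1}2,\qquad P(A_t=0\mid U)=\frac{2+U_1}{6T}.$$
Here $i$ indexes coordinates. Interventions change neither the proxies nor $Y$. The target regime is always-treat, which has probability at least $1/2$ given $U$.

The features are $\phi_t=\phi_t^a=W_t$. To define the kernels, put
$$\Delta=\operatorname{diag}(\lambda_i),\qquad G_t^0=\mathbb E[W_t\mathbf 1\{V_t=V_t'\}W_t'^\top],\qquad S_t=I-\mu\Delta^{-1/2}G^0_t\Delta^{-1/2},$$
and set
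$$\mathcal K_t(V_t,V_t')=\mu\mathbf 1\{V_t=V_t'\}+4Z_t^\top S_tZ_t'.$$

**Lemma A.1.** *This model satisfies the proximal Assumptions A.1–A.8 of Anonymous (2026), and its kernels are strictly positive definite. It has $G_t=\Delta$ for all $t$, $\Lambda_t=I$ for $t<T-1$, and $\Lambda_{T-1}=e_1$. The heads are correctly specified, with $b_t^*=e_1$. The model belongs to $\mathcal P(T,\tau,10d^{3/2})$.*

*Proof.* Consistency, positivity, the exclusion restrictions and latent randomization hold by construction. The Markov assumption holds because $U_t=U$.

The channels $U\to W_t$ and $U\to Z_t$ are Kronecker products of invertible $2\times2$ matrices. Given any treatment history, $U$ has full support and the channels are unchanged. So the conditional joint probability matrices of $(U,Z_t)$, $(U,W_t)$ and $(Z_t,W_t)$ are invertible. A conditional mean that vanishes given a proxy history also vanishes given the current proxy. All four completeness conditions follow.

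We have $\mathbb E[W_tW_t^\top]=I$. By Cauchy–Schwarz,
$$x^\top G_t^0x=\sum_y\big(\mathbb E[x^\top W_t\mathbf 1\{V_t=y\}]\big)^2\le\|x\|^2.$$
Thus $0\preceq S_t\preceq I$, so $\mathcal K_t$ is strictly positive definite and bounded by $5d$. Since $\mathbb E[W_tZ_t^\top]=\Delta^{1/2}/2$,
$$G_t=\mu G_t^0+\Delta^{1/2}S_t\Delta^{1/2}=\Delta.$$
Finally, $\mathbb E[W_{t+1}\mid V_t]=\mathbb E[W_t\mid V_t]$ and $\mathbb E[Y\mid V_{T-1}]=\mathbb E[W_{T-1,1}\mid V_{T-1}]$. These identities give the values of $\Lambda_t$ and the bridge equations. Condition 3 holds with $M_\phi=1$ and $M_{\mathcal K}=5d$. □

## B JOINT TRAINING AND EXPONENTIAL ERROR GROWTH

**Theorem B.1 (Lower bound).** *Run any joint linear optimizer on the model of Appendix A, with $m\ge2$ and $N<T\tau^\rho/(120\gamma)$. If $\mathrm{bias}_N\le1/2$, then*
$$\mathrm{peak}\ge\frac{\gamma^T}{10\sqrt n}.$$
*If the optimizer is also time-invariant, the same bound holds for $\mathrm{err}_N$.*

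### B.1 Polynomial Growth Near a Corner

The first lemma is the classical Bernstein–Walsh argument (see Driscoll et al., 1998), applied to a lens.

**Lemma B.2.** *Let $q$ be a polynomial of degree at most $N$. Suppose $|q|\le B$ on every disc $\{|z-\lambda|\le\lambda/\gamma\}$ with $0\le\lambda\le1$. Then*
$$|q(z)|\le B\exp\big(4N|z|^{\rho/2}\big)\qquad\text{for }|z|\le1/5.$$

*Proof.* Put $\vartheta=\pi-\pi/\rho\in(0,\pi/2]$, so that $\sin\vartheta=1/\gamma$. Let $\Omega$ be the set of points $z\ne0,1$ of the Riemann sphere with $|\arg(z/(z-1))|<\pi/\rho$. It is a domain containing $\infty$.

Its complement consists of $0$, $1$ and the points $z=u/(1+u)$ with $u\ne0$ and $|\arg u|\le\vartheta$. For such a point, $1/z=1+1/u$ has real part at least one and argument in $[-\vartheta,\vartheta]$. Taking $\lambda=1/\operatorname{Re}(1/z)\in(0,1]$ gives
$$\frac{|z-\lambda|}{\lambda}=\frac{|\operatorname{Im}(1/z)|}{|1/z|}\le\frac1\gamma.$$
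So $|q|\le B$ outside $\Omega$.

On $\Omega$, the function $y=(z/(z-1))^{\rho/2}$ is analytic, has positive real part, and equals one at infinity. Hence $\Psi=(1-y)/(1+y)$ has modulus below one and vanishes at infinity. The product $q\Psi^N$ is analytic on $\Omega$, including at infinity, so the maximum principle gives $|q|\le B|\Psi|^{-N}$.

For $z\in\Omega$ with $|z|\le1/5$ we have $|y|\le\min\{\tfrac12,\tfrac54|z|^{\rho/2}\}$. Therefore
$$-\log|\Psi|\le\log\frac{1+|y|}{1-|y|}\le3|y|\le4|z|^{\rho/2}.\qquad\square$$

### B.2 A Matrix Inequality

Let $C=(c_{kl})_{0\le k,l\le N}$ be strictly lower triangular, and define
$$F_\lambda=\lambda C(I+\lambda C)^{-1},\qquad f_j(\lambda)=(F_\lambda^j\mathbf 1)_N,$$
where $\mathbf 1$ is the all-ones vector. The matrix $F_\lambda$ is strictly lower triangular, so $f_j=0$ for $j>N$. Write $\|\cdot\|_\infty$ for the largest absolute row sum, which is a submultiplicative norm.

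**Proposition B.3.** *If $N<T\tau^\rho/(120\gamma)$ and $f_T(\mu)\ge1/2$, then*
$$\max_{\lambda\in\mathcal L}\ \max_{1\le j\le T}\|F_\lambda^j\|_\infty\ge\gamma^T/8.$$

*Proof.* The maximum is at least $f_T(\mu)\ge1/2$, which settles the case $\gamma^T<4$. Otherwise put $M=\gamma^T/4\ge1$, and suppose for contradiction that the maximum is at most $M$.

Since $f_T(\mu)\ne0$, we have $N\ge T$. Hence $\tau^2\ge\tau^\rho>120\gamma$, that is, $\mu<1/(120\gamma)$.

**Step 1: One polynomial encodes all depths.** Let $p(z)=((I+zC)^{-1}\mathbf 1)_N$. This is a polynomial of degree at most $N$. We have
$$I+\lambda(1-s)C=(I+\lambda C)(I-sF_\lambda),\qquad (I+\lambda C)^{-1}=I-F_\lambda .$$
So, for every complex $s$,
$$p(\lambda(1-s))=\sum_{j\ge0}s^j\big(f_j(\lambda)-f_{j+1}(\lambda)\big).\tag{6}$$

**Step 2: A bound on discs.** Let $\lambda\in\mathcal L$, and write $j=aT+i$ with $0\le i<T$. Submultiplicativity gives $|f_j(\lambda)|,|f_{j+1}(\lambda)|\le M^{a+1}$. Put $s_0=1/\gamma+\delta$. Then
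$$Ms_0^T=\tfrac14\big(1+\tfrac1{2T}\big)^T\le\tfrac12,$$
and in particular $s_0<1$. For $|s|\le s_0$, Eq. (6) gives
$$|p(\lambda(1-s))|\le2TM\sum_{a\ge0}(Ms_0^T)^a\le T\gamma^T.$$
By Eq. (5), each disc $\{|z-\lambda|\le\lambda/\gamma\}$ with $\lambda\in[\mu,1]$ lies in a disc $\{|z-\lambda'|\le s_0\lambda'\}$ with $\lambda'\in\mathcal L$. So $|p|\le T\gamma^T$ on all these discs.

**Step 3: A bound around the smallest eigenvalue.** The map $\zeta\mapsto\mu+(1-\mu)\zeta$ sends each disc of Lemma B.2 into one of the discs of Step 2. So the lemma applies to $q(\zeta)=p(\mu+(1-\mu)\zeta)$ with $B=T\gamma^T$.

For $|s|=12\gamma$, the point $\mu(1-s)$ corresponds to $|\zeta|=12\gamma\mu/(1-\mu)\le24\gamma\mu\le1/5$. Since $\rho/2\le1$,
$$|p(\mu(1-s))|\le T\gamma^T\exp(96\gamma N\tau^{-\rho})\le T(e\gamma)^T.$$

**Step 4: The signal cannot reach head 0.** Cauchy's estimate applied to Eq. (6) gives
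$$|f_j(\mu)-f_{j+1}(\mu)|\le T(e\gamma)^T(12\gamma)^{-j}.$$
Summing over $j\ge T$,
$$|f_T(\mu)|\le\tfrac{12}{11}\,T(e/12)^T\le e/11<1/2.$$
This contradicts the hypothesis. □

### B.3 Proof of Theorem B.1

**Step 1: Reduction to scalar chains.** Fix a coordinate $i$ and write $\lambda=\lambda_i$. Let $x_t\in\mathbb R^{N+1}$ list coordinate $i$ of $b_t^{(0)},\dots,b_t^{(N)}$. Let $\chi_t$ list coordinate $i$ of the noises $\xi_t^{(k)}$, with last entry zero.

By Lemma A.1, Eq. (3) reads $x_t=-C(\lambda(x_t-x_{t+1})+\chi_t)$, where $x_T=\mathbf 1$ if $i=1$ and $x_T=0$ otherwise. Equivalently,
$$x_t=F_\lambda\big(x_{t+1}-\lambda^{-1}\chi_t\big).\tag{7}$$
For $i=1$ this gives $\mathbb Ex_0=F_\mu^T\mathbf 1$. So $\mathrm{bias}_N\le1/2$ implies $f_T(\mu)\ge1/2$.

By Proposition B.3, there are $\lambda=\lambda_i$, a depth $1\le j\le T$ and a row $k$ with
$$\sum_{l<k}|(F_\lambda^j)_{kl}|\ge\gamma^T/8.\tag{8}$$
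For a time-invariant optimizer, $F^j_\lambda$ is lower triangular Toeplitz. Its last row then has the largest absolute sum, so we may take $k=N$.

**Step 2: Outcome noise enters in every round.** In round $l$, write the outcome of trajectory $a$ as its conditional mean given $U$ plus a noise $\omega_a$. Let $\mathcal G_l$ be generated by the earlier batches and by all variables of batch $l$ except its outcomes, including its latent variables. Given $\mathcal G_l$, the $\omega_a$ are independent, with mean zero and variance $3/4$.

The noise of round $l$, stacked over heads, is a $\mathcal G_l$-measurable vector plus a term linear in the $\omega_a$. By Eq. (2), this second term affects only head $T-1$. Its $i$-th coordinate is
$$\sigma_l=-\frac1m\sum_{a=1}^m\omega_au_a,\qquad u_a=\frac1{m-1}\sum_{a'\ne a}W^{[a']}_{T-1,i}\,\mathcal K_{T-1}\big(V^{[a']}_{T-1},V^{[a]}_{T-1}\big),$$
where $[a]$ labels trajectories. We have $\mathbb E[u_aW^{[a]}_{T-1,i}]=(G_{T-1})_{ii}=\lambda$. Cauchy–Schwarz gives $\mathbb Eu_a^2\ge\lambda^2$, and hence
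$$\mathbb E\sigma_l^2\ge\frac{3\lambda^2}{4m}.$$

**Step 3: Variance.** By Eq. (7), the centered entry $(x_{T-j})_k$ is a linear combination of the noises with deterministic coefficients. The coefficient of $(\chi_{T-1})_l$ is $-\lambda^{-1}(F_\lambda^j)_{kl}$.

Noises from different rounds are uncorrelated, because they are martingale differences. Within a round, $\sigma_l$ is uncorrelated with the $\mathcal G_l$-measurable part. Therefore
$$\operatorname{Var}\big((x_{T-j})_k\big)\ge\frac3{4m}\sum_{l<k}(F^j_\lambda)_{kl}^2\ge\frac3{4mN}\Big(\frac{\gamma^T}8\Big)^2\ge\frac{\gamma^{2T}}{100\,n},$$
by Cauchy–Schwarz and Eq. (8). The left side is at most $\mathrm{err}_k^2$. □

## C FRACTIONAL MOMENTUM AND THE MATCHING BOUND

**Theorem C.1 (Upper bound).** *Let $\rho\in(1,2]$ and $0<\varepsilon\le1$. Run Eq. (4) on any member of $\mathcal P(T,\tau,v)$ with*
$$N\ge400\gamma\tau^\rho\Big(T\log(2\gamma)+\log\frac{400\gamma\tau^\rho}{\varepsilon}\Big),\qquad m\ge9T^2\gamma^2\tau^4v^2.$$
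*Then*
$$\mathrm{bias}_N\le\varepsilon,\qquad \mathrm{peak}\le5\sqrt N\,\gamma^T,\qquad \mathrm{err}_N\le\varepsilon+8\gamma T\tau^2vN\,\frac{\gamma^T}{\sqrt n}.$$

### C.1 The Gain of One Head

For a sequence $x^{(k)}$, write $x(w)=\sum_kx^{(k)}w^k$. Eq. (4) says that $D(w)\,b_t(w)=-\hat g_t(w)$ as formal series, where
$$D(w)=(1-w)Q(w),\qquad Q(w)=\frac{8(1-\beta w)^\nu}{w(2-w)}.$$
Put $\alpha=1-\beta=\tau^{-\rho}$, $c=1/(200\gamma)$ and $\eta=c\alpha$. Note that $\alpha^{1+\nu}=\mu$.

**Lemma C.2.** *For $\lambda\in[\mu,1]$, the function $\lambda/(\lambda+D(w))$ is analytic on a neighborhood of $|w|\le1+\eta$. Its modulus is at most $\gamma$ on $|w|\le1$, and at most $2\gamma$ on $|w|\le1+\eta$.*

*Proof.* Since $\beta(1+\eta)<1$, the function is meromorphic on such a neighborhood. It vanishes at $w=0$. So it suffices to bound $|\lambda+D(w)|$ from below for $w\ne0$.

**Step 1: The unit disc.** Let $0<|w|\le1$ and $x=1-w$. Then $\operatorname{Re}x\ge0$ and $w(2-w)=1-x^2$.

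If $|x|\le1$, then
$$\operatorname{Re}\frac{x}{1-x^2}=\frac{(1-|x|^2)\operatorname{Re}x}{|1-x^2|^2}\ge0.$$
Also $\operatorname{Re}(1-\beta w)>0$. So $D(w)$ lies in the closed sector $|\arg z|\le(1+\nu)\pi/2=\pi/\rho$. The distance from $-\lambda$ to this sector is $\lambda/\gamma$.

If $|x|\ge1$, then $\operatorname{Re}w\le1/2$, so $|1-\beta w|^\nu\ge1/2$. Also $|w(2-w)|\le1+|x|\le2|x|$. Thus $|D(w)|\ge2$ and $|\lambda+D(w)|\ge1\ge\lambda/\gamma$.

**Step 2: The annulus.** Let $1\le|w|\le1+\eta$ and $w_0=w/|w|$. On the segment from $w_0$ to $w$ we have $|1-\beta z|\ge\alpha/2$, $|z|\ge1$ and $|2-z|\ge1/2$. Hence $|Q'/Q|\le5/\alpha$ there, and
$$|Q(w)/Q(w_0)-1|\le e^{5c}-1\le10c\le1.$$

If $|1-w_0|\ge\alpha$, then $\alpha|Q(w_0)|\le|D(w_0)|$. Otherwise $|1-\beta w_0|\le2\alpha$, and $\alpha|Q(w_0)|\le16\alpha^{1+\nu}\le16\lambda$. The identity
$$D(w)-D(w_0)=D(w_0)\Big(\frac{Q(w)}{Q(w_0)}-1\Big)-(w-w_0)Q(w)$$
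therefore gives $|D(w)-D(w_0)|\le12c|D(w_0)|+32c\lambda$.

Let $L=|\lambda+D(w_0)|$. By Step 1, $\lambda\le\gamma L$ and $|D(w_0)|\le2\gamma L$. So $|D(w)-D(w_0)|\le56c\gamma L\le L/2$, which yields $|\lambda+D(w)|\ge\lambda/(2\gamma)$. □

### C.2 Proof of Theorem C.1

Let $\mathbf F_t(w)=G_t(G_t+D(w)I)^{-1}$. Since $G_t$ is symmetric, the bounds of Lemma C.2 hold for the operator norm of $\mathbf F_t$. Also $\mathbf F_t(1)=I$. The dynamics are
$$b_t(w)=\mathbf F_t(w)\big(\Lambda_tb_{t+1}(w)-G_t^{-1}\xi_t(w)\big),\qquad b_T(w)=\frac1{1-w}.\tag{9}$$

**Step 1: Bias.** Put $\Pi_t=\mathbf F_t\Lambda_t\cdots\mathbf F_{T-1}\Lambda_{T-1}$, so that $\Pi_t(1)=b_t^*$. The sequence $\mathbb Eb_t^{(k)}-b_t^*$ has generating function
$$\frac{\Pi_t(w)-\Pi_t(1)}{1-w}.$$
This function is analytic on $|w|\le1+\eta$ and has norm at most $2(2\gamma)^T/\eta$ on the boundary. Cauchy's estimate gives
$$\mathrm{bias}_N\le2(2\gamma)^T\eta^{-1}e^{-N\eta/2}\le\varepsilon .$$

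**Step 2: Noise size.** A U-statistic of order two on $m$ observations has variance at most $2/m$ times the second moment of its kernel (Hoeffding, 1948). Applying this coordinatewise to Eq. (2), and using Conditions 1 and 3,
$$\mathbb E\big[\|\xi_t^{(k)}\|^2\mid\text{past}\big]\le\frac2mM_{\mathcal K}^2\,d\;\mathbb E[R_t^2\mid\text{past}]\le\frac{v^2}m\big(\|b_t^{(k)}\|^2+\|b_{t+1}^{(k)}\|^2\big).$$
By induction on $k$, all iterates have finite second moments.

Define $[\![x]\!]^2=\sum_{k=0}^N\mathbb E\|x^{(k)}\|^2$, with $\xi_t^{(N)}=0$, and put $\zeta=\tau^2v/\sqrt m$. Then
$$[\![G_t^{-1}\xi_t]\!]\le\zeta\big([\![b_t]\!]+[\![b_{t+1}]\!]\big),\qquad \gamma\zeta\le\frac1{3T}.$$

**Step 3: Propagation.** By Parseval's identity and causality, convolution with $\mathbf F_t$ increases $[\![\cdot]\!]$ by a factor of at most $\gamma$. So Eq. (9) gives
$$[\![b_t]\!]\le\gamma\,\frac{1+\zeta}{1-\gamma\zeta}\,[\![b_{t+1}]\!]\le\gamma e^{1/T}[\![b_{t+1}]\!].$$
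Since $[\![b_T]\!]\le\sqrt{2N}$, we get $[\![b_t]\!]\le e\gamma^{T-t}\sqrt{2N}$. Together with $\|b_t^*\|\le1$, this proves the bound on $\mathrm{peak}$.

The centered iterates $\tilde b_t=b_t-\mathbb Eb_t$ obey the recursion in Eq. (9) with $\tilde b_T=0$. Hence
$$[\![\tilde b_t]\!]\le\gamma[\![\tilde b_{t+1}]\!]+2e\gamma\zeta\,\gamma^{T-t}\sqrt{2N}.$$
Unrolling gives $[\![\tilde b_t]\!]\le8T\gamma\zeta\sqrt N\,\gamma^T$. Substitute $m=n/N$ and add the bias. □

### C.3 The Exact Base

**Corollary C.3.** *Fix $\rho\in(1,2)$. Consider joint linear optimizers with $N\le T\tau^\rho$ on the class $\mathcal P(T,\tau,T^2)$.*

- *Let $n^*$ be the least $n$ with which a time-invariant optimizer attains $\mathrm{err}_N\le1/4$ on the whole class.*
- *Let $P^*$ be the infimum of the worst-case $\mathrm{peak}$ over arbitrary schedules that use batch size $T^7$ and attain $\mathrm{bias}_N\le1/2$ on the whole class.*

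*As $\tau\to\infty$, the $\liminf_{T\to\infty}$ and $\limsup_{T\to\infty}$ of both $(n^*)^{1/(2T)}$ and $(P^*)^{1/T}$ converge to $1/\sin(\pi/\rho)$.*

*Proof.* Choose $1<\rho_-<\rho<\rho_+<2$. For large $\tau$, the budget $T\tau^\rho$ is below the threshold of Theorem B.1 for $\rho_+$. For large $T$, the hard model belongs to the class, because $10d^{3/2}=O(T^{3/2})$. So both lower limits are at least $\gamma(\rho_+)$.

For large $\tau$ and then large $T$, the budget exceeds the requirement of Theorem C.1 for $\rho_-$ and $\varepsilon=1/8$. The batch size $T^7$ is admissible there. A batch size of $\mathrm{poly}(T)\,\gamma(\rho_-)^{2T}$ gives $\mathrm{err}_N\le1/4$. So both upper limits are at most $\gamma(\rho_-)$. Let $\rho_\pm\to\rho$. □

## D SEQUENTIAL TRAINING

**Theorem D.1.** *Let $\tau\ge3$ and $0<\varepsilon\le1$. On $\mathcal P(T,\tau,v)$, a sequential procedure returns estimates with $\max_t\mathbb E\|\hat b_t-b_t^*\|^2\le\varepsilon^2$. It uses $O(T\tau\log\tau\,\log(T\tau/\varepsilon))$ single-head rounds and a number of trajectories polynomial in $T,\tau,v,1/\varepsilon$.*

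*Proof.* Take $\rho=1+x$ with $x=1/\log\tau<1$. Then $\tau^\rho=e\tau$. Also $\sin(\pi/\rho)=\sin(\pi x/(1+x))\ge x$, so $\gamma\le\log\tau$. For $t=T-1,\dots,0$, run Eq. (4) on head $t$ with $\hat b_{t+1}$ frozen.

Condition on $\hat b_{t+1}$. If it is zero, then so is $\hat b_t$. Otherwise, dividing the iterates by $\|\hat b_{t+1}\|$ gives a run on a member of $\mathcal P(1,\tau,v)$, with outcome $(\phi^a_{t+1})^\top\hat b_{t+1}/\|\hat b_{t+1}\|$.

Put $\varepsilon'=\varepsilon/(2T)$, and apply Theorem C.1 with horizon one and bias $\varepsilon'/2$. With $N_1=O(\tau\log\tau\,\log(T\tau/\varepsilon))$ rounds and batch size $O(\gamma^2\tau^4v^2N_1/\varepsilon'^2)$, we obtain
$$\mathbb E\big[\|\hat b_t-\Lambda_t\hat b_{t+1}\|^2\mid\hat b_{t+1}\big]\le\varepsilon'^2\|\hat b_{t+1}\|^2.$$

Let $r_t=(\mathbb E\|\hat b_t-b_t^*\|^2)^{1/2}$, so that $r_T=0$. Condition 2 gives $r_t\le r_{t+1}+\varepsilon'(1+r_{t+1})$. Hence $r_t\le(1+\varepsilon')^T-1\le\varepsilon$. □

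## E RELATED WORK

**Recursive bridge estimation.** Miao et al. (2022) bound the error of sequential bridge estimation in confounded decision processes. Meza & Singh (2025) compare sequential and simultaneous estimators for two nested equations. Like the theory of Neural-PCI, both analyze exact solutions of the empirical problems. Any compounding there comes from the bridge operators. Our hard model has $\kappa=1$, so its compounding comes from the optimizer alone.

**Blocked simultaneous training.** Neural-PCI takes gradient blocking from Frauen et al. (2023). The same triangular structure appears in fixed-horizon temporal difference learning, for which De Asis et al. (2020) prove convergence. Their guarantees are asymptotic and do not relate the number of rounds to the error along the way.

**String instability.** Disturbances can grow along a line of vehicles in which each follows its predecessor (Seiler et al., 2004; Middleton & Braslavsky, 2010). Blocked heads form such a line, and this mechanism is the starting point of our work. Those results use frequency-domain integrals for time-invariant controllers. Theorem B.1 allows arbitrary time variation, holds for a finite number of rounds, and gives the sharp base as a function of the speed-up.

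**Acceleration and noise.** For a single objective, accelerated methods are known to be sensitive to gradient errors (Devolder et al., 2014; Mohammadi et al., 2021), and robust control yields rate limits for algorithms with memory (Lessard & Seiler, 2019). The closest work on our upper bound is Yarotsky (2025). He identifies stationary algorithms with complex contours, shows that a corner of exterior angle $\theta\pi$ multiplies the convergence exponent by $\theta$, and balances this against minibatch noise on one quadratic problem. Eq. (4) is a damped method of this type, with $\theta=2/\rho$. Our additions are the analysis of the chain and the converse, which shows that no shared linear schedule has a smaller base.

## F LIMITATIONS

We analyze frozen features and the unbiased U-statistic gradient on fresh batches. Neural-PCI also trains a shared encoder, uses a V-statistic with a hinge penalty, reuses its data, and optimizes with Adam, which is nonlinear. Our theorems do not cover these components. They limit extensions of its guarantee to the training procedure, and they do not contradict its bound for the exact minimizer.

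The lower bound concerns the $L^2$ error of the worst outcome bridge. It does not address the treatment bridges or the error of the effect estimate. For time-varying schedules it bounds the largest error during the run. Whether such a schedule can pass through exponentially large iterates and still finish accurately, with polynomially many trajectories, remains open.
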